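# Transferability of Cooperative Graph Neural Differential Equations at Infinite Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Neural Differential Equations (GNDEs) on $n$-node graphs sampled from a Lipschitz graphon approach their graphon limit at rate $\mathcal O(1/n)$. The known constants grow exponentially with the time horizon, so the guarantee expires at depth $\mathcal O(\log n)$. We prove bounds on the whole half-line $t\ge0$ for cooperative GNDEs with bounded trajectories. This class includes all damped networks with nonnegative filters and a bounded nondecreasing activation, and its members can have many stable states. For time-independent filters and almost every value of a scalar bias, we find two regimes. If the damping exceeds the self-coupling of a node and the activation is $C^1$, the known rates for weighted and for $\{0,1\}$-valued graphons hold at infinite depth with no loss. Without these two conditions, the $L^2$ error for Lipschitz graphons is at most $n^{-1/4+o(1)}$ uniformly in time, and the exponent $1/4$ is optimal. Examples show that neither cooperativity nor the exceptional set of biases can be dropped.

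## 1 Introduction

Graph Neural Differential Equations (Poli et al., 2019) replace the layers of a graph neural network by a flow, whose integration time $T$ plays the role of depth. Their parameters do not depend on the graph, so a model fitted on a small graph can be run on a large one. Transferability theory bounds the resulting change in the output.

The paper *Graphon Neural Differential Equations and Transferabilty of Graph Neural Differential Equations*, called the source paper below, compares a GNDE with its graphon limit in $C([0,T];L^2)$. Its Theorem 3.2 gives the rate $1/n$ for Lipschitz graphons. Its Theorem 3.3 gives the rate $n^{-(1-(D+\epsilon)/2)}$ for $\{0,1\}$-valued graphons whose support has a boundary of upper box-counting dimension $D$. Both constants are exponential in $T$. This leaves a natural question: can one graph size serve all depths?

In general it cannot, as Section 4 shows. The usual remedy is to assume that the flow is a strict contraction, but such a network forgets its input at large depth. We use order instead. In a cooperative network, the effect of discretizing the graphon is dominated, at all times, by the effect of a small change in the bias. A bounded solution that is monotone in the bias cannot be sensitive to it for most bias values. This controls the error at any one time. The main difficulty is that the sensitive values can move as time passes. We overcome it by estimating how soon trajectories with different biases become permanently separated (Lemma A.7).

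For Lipschitz graphons the results compare as follows. Here $\gamma$ is the damping and $\kappa$ is the self-coupling of a node.

| Result | Setting | Horizon | Error |
|---|---|---|---|
| Source paper | arbitrary filters | $[0,T]$ | $e^{cT}/n$ in $L^2$ |
| Theorem 3.1 | cooperative and bounded, mean over the bias | $[0,T]$ | $(1+T)/n$ in $L^1$ |
| Theorem 3.2 | cooperative, bounded, autonomous, $\kappa<\gamma$, $C^1$ activation, a.e. bias | $[0,\infty)$ | $1/n$ in $L^2$ and $L^\infty$, optimal |
| Theorem 3.3 | cooperative, bounded, autonomous, a.e. bias | $[0,\infty)$ | $n^{-1/4+o(1)}$ in $L^2$, optimal |

The improvement is in the horizon, and it requires structural hypotheses that the source paper does not make. We do not assume that trajectories converge or that equilibria are stable or nondegenerate.

## Related Work

Graphon transferability for networks with finitely many layers was developed by Ruiz et al. (2020) and Maskey et al. (2023). The Grönwall approach to graph limits of evolution equations, including the use of box-counting dimension, goes back to Medvedev (2014). For GNDEs, Yan, Kulick & Tang (2025) extend the source paper to Hölder graphons, and Yan, Wang & Tang (2026) treat sparse random graphs and adjoint equations. These GNDE results all concern a bounded time interval.

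Approximation results on an infinite horizon usually rest on a stability hypothesis. Bayraktar & Wu (2022) use convexity for graphon particle systems, and Schuh & Souttar (2024) give a general theory based on contraction. Bramburger, Holzer & Williams (2024) show that nondegenerate graphon steady states persist on large networks. To our knowledge, rates on an infinite horizon under the hypotheses used here are new.

Several of our tools are classical. The comparison principle is that of Müller and Kamke (see Smith, 1995). Lemma A.7 is a quantitative relative of the limit set dichotomy behind the generic convergence theorem of Hirsch (1985), and our counting of exceptional biases follows that theory (see also Enciso, Hirsch & Smith, 2008). Taking suprema of subsolutions is Perron's device. Comparing a solution with a rescaling of itself in time is in the spirit of Bénilan & Crandall (1981). Using almost everywhere differentiability in a monotone parameter recalls Struwe (1988). Uniform error bounds near an exponentially stable equilibrium are standard in numerical analysis (Stuart & Humphries, 1996).

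## 2 Notation and Preliminary Concepts

Let $I=[0,1)$, and let $\mathcal B$ be the space of bounded Borel functions $X:I\to\mathbb R^F$, defined at every point. We write $|x|=\max_f|x_f|$ for vectors and $|E|$ for the Lebesgue measure of a set. We use the norms
$$\|X\|_\infty=\sup_u|X(u)|,\qquad \|X\|_p^p=\sum_f\int_I|X_f(u)|^p\,du .$$
Inequalities and maxima are taken at every node and in every channel. A scalar added to a vector is added to each entry.

### 2.1 Graphons and Graphon Convolutional Neural Networks

A graphon is a symmetric Borel function $W:I^2\to[0,1]$. It acts on each channel by $T_WX(u)=\int_IW(u,v)X(v)\,dv$. The network $\Phi(W;X;\mathbf H):=X^{(L)}$ is defined by
$$X^{(0)}=X,\qquad X^{(\ell)}=\rho\Big(o_\ell+\sum_{k=0}^{K-1}H_{\ell k}T_W^kX^{(\ell-1)}\Big),\quad 1\le\ell\le L .$$
The parameters $\mathbf H$ are the filter matrices $H_{\ell k}$ and the offset vectors $o_\ell$. The hidden widths are arbitrary, and the output has $F$ channels. For time-dependent parameters, the *self-coupling* is
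$$\kappa:=\sup_{t\ge0}\prod_{\ell=1}^L\|H_{\ell0}(t)\|,$$
where $\|\cdot\|$ is the maximum absolute row sum. It involves none of the filters with $k\ge1$.

### 2.2 Graphs as Step Graphons

Put $u_i=(i-1)/n$ and $I_i=[u_i,u_i+1/n)$ for $1\le i\le n$. We identify an adjacency matrix with the graphon $W_n$ that takes its entries as values on the cells $I_i\times I_j$, and we identify node features with step functions. On such functions, $T_{W_n}$ is the adjacency matrix divided by $n$. Hence $\Phi(W_n;\cdot\,;\mathbf H)$ is the usual graph convolutional network.

## 3 Cooperative Graphon Convolutional Neural Differential Equations

Fix a damping $\gamma\ge0$ and a compact interval $B$ of biases. For $b\in B$, let $X^b$ solve
$$\partial_tX=\Phi(W;X;\mathbf H(t))-\gamma X+b,\qquad X(0)=G\in\mathcal B. \tag{1}$$

- **AS0.** The parameters $\mathbf H(t)$ are bounded and continuous on $[0,\infty)$.
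- **AS1.** The activation $\rho$ is $1$-Lipschitz and $\rho(0)=0$.

Under AS0 and AS1 the vector field is globally Lipschitz on $\mathcal B$. Thus (1) has a unique global $C^1$ solution, and $(b,t)\mapsto X^b(t)\in\mathcal B$ is continuous.

The equation of the source paper is the case $\gamma=b=0$, $o_\ell=0$. Conversely, for a leaky ReLU with slope $a\in(0,1)$, equation (1) can be written in that form using more channels and two more layers. The numbers $1$ and $b$ become constant input features, and one uses the identities $x=(\rho(x)-\rho(-x))/(1+a)=\rho(-\rho(-x)/a)$.

### 3.1 Deterministic Graph Models

We use the two models of the source paper, with the Hölder extension of Yan, Kulick & Tang (2025). In each model, $\delta_n$ denotes the known rate on bounded time intervals.

**Model I (weighted graphs).** The functions $W$ and $G$ are $\alpha$-Hölder, with $0<\alpha\le1$. Set $W_n=W(u_i,u_j)$ on $I_i\times I_j$ and $G_n=G(u_i)$ on $I_i$. Let $\delta_n:=n^{-\alpha}$.

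**Model II (unweighted graphs).** Here $G$ is Lipschitz, and $W$ is the indicator of a set $W^+$ whose boundary has upper box-counting dimension $D\in[1,2)$. Set $W_n=1$ on the cells that meet $W^+$ and $W_n=0$ on the others. On $I_i$, let $G_n$ be the average of $G$. Fix $\epsilon\in(0,2-D)$ and let $\delta_n:=n^{-(1-(D+\epsilon)/2)}$.

The GNDE solution $X_n^b$ is the solution of (1) with $(W_n,G_n)$ in place of $(W,G)$. Throughout, $n\ge2$.

### 3.2 Problem Formulation and Main Results

We address two questions.

(A) **Persistence of the rates.** When does the rate $\delta_n$ hold with $T=\infty$?

(B) **The price of infinite depth.** When it does not, what is the best rate that survives?

We use the following assumptions.

- **AS2 (cooperativity).** For all $t,u,f$: if $X\le Y$ and $X_f(u)=Y_f(u)$, then $\Phi_f(W;X;\mathbf H(t))(u)\le\Phi_f(W;Y;\mathbf H(t))(u)$.
- **AS3 (boundedness).** There is $R\ge1$ such that $\|X^b(t)\|_\infty\le R$ and $\|X_n^b(t)\|_\infty\le R$ for all $b\in B$, all $t\ge0$ and all $n$.
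- **AS4 (autonomy).** The parameters do not depend on $t$.

AS2 holds if $\rho$ is nondecreasing and the filter entries are nonnegative. AS3 holds if $\gamma>0$ and $\rho$ is bounded, with $R=\max\{1,\|G\|_\infty,(\sup|\rho|+\max_B|b|)/\gamma\}$. Neither condition limits the size of the weights.

Below, $C$ denotes a constant independent of $n$, $b$ and the horizon. A constant $C_b$ may also depend on $b$. Our first result allows time-dependent filters.

**Theorem 3.1** (proof in A.2). *Suppose that AS0–AS3 hold. In both models,*
$$\sup_{t\ge0}\int_B\|X^b(t)-X^b_n(t)\|_1\,db\le C\delta_n,$$
*and for every $T>0$,*
$$\int_B\sup_{t\le T}\|X^b(t)-X^b_n(t)\|_1\,db\le C(1+T)\delta_n .$$

The next theorem answers (A). It gives the conclusions of Theorems 3.2 and 3.3 of the source paper, in the same norm, with $T=\infty$.

**Theorem 3.2** (proof in A.4). *Suppose that AS0–AS4 hold and that $\kappa<\gamma$. If $\rho\in C^1$, then in both models, for almost every $b\in B$ and all $n$,*
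$$\sup_{t\ge0}\|X^b(t)-X^b_n(t)\|_2\le C_b\,\delta_n . \tag{2}$$
*If $\rho$ is only Lipschitz, (2) holds with $C_b\,\delta_n\log^6n$ on the right. In Model I, both statements also hold for $\|\cdot\|_\infty$.*

The condition $\kappa<\gamma$ does not make the flow a contraction. It holds for every $\gamma>0$ as soon as one layer has $H_{\ell0}=0$, however strongly the nodes interact. The rate $1/n$ for Lipschitz data is optimal already at $t=0$, as $G(u)=u$ shows.

Together with Theorem 4.1, the last theorem answers (B) for Lipschitz graphons.

**Theorem 3.3** (proof in A.4). *Suppose that AS0–AS4 hold. In both models, for almost every $b\in B$ and all $n$,*
$$\sup_{t\ge0}\|X^b(t)-X^b_n(t)\|_1\le C_b\,\delta_n^{1/2}\log^3n,\qquad \sup_{t\ge0}\|X^b(t)-X^b_n(t)\|_2\le C_b\,\delta_n^{1/4}\log^{3/2}n .$$

Transfer between two graph sizes follows from the triangle inequality. For example, (2) gives $\sup_{t\ge0}\|X^b_{n_1}(t)-X^b_{n_2}(t)\|_2\le C_b(\delta_{n_1}+\delta_{n_2})$.

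## 4 Sharpness Results

All examples in this section use Model I with $\alpha=1$, damping $\gamma=1$, and a bounded nondecreasing $C^1$ activation.

**Optimality of the exponents.** Without the condition $\kappa<\gamma$, the loss in Theorem 3.3 occurs for one fixed network and graphon, on a whole interval of biases.

**Theorem 4.1** (proof in A.5). *There are a Lipschitz graphon, a two-layer network with $F=1$ and nonnegative filters, an interval $B$ of positive length, and a constant $c_0>0$ with the following property. For $G=0$, AS0–AS4 hold, and for every $b\in B$ and every $n\ge2$,*
$$\sup_{t\ge0}\|X^b(t)-X^b_n(t)\|_1\ge\frac{c_0}{n^{1/2}\log^2n},\qquad \sup_{t\ge0}\|X^b(t)-X^b_n(t)\|_2\ge\frac{c_0}{n^{1/4}\log n}.$$

**The role of the hypotheses.** Exceptional biases do occur, and a single negative weight can destroy uniform convergence for all biases in an interval.

**Proposition 4.2** (proof in A.5).

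*(a) There is an example satisfying AS0–AS4, with $\kappa=0$, in which $\|X^0(t_n)-X_n^0(t_n)\|_1\ge1/2$ at times $t_n=\mathcal O(\log n)$.*

*(b) There is an example satisfying AS0, AS1, AS3 and AS4, with $\kappa=0$ and exactly one negative filter entry, in which $\sup_{t\ge0}\|X^b(t)-X^b_n(t)\|_2\ge0.09$ for all $n$ and all $|b|\le0.01$.*

## Conclusion and Future Work

For bounded autonomous cooperative GNDEs and almost every bias, the graph size needed for a given accuracy is polynomial in the inverse accuracy and independent of the depth. Strong interaction between nodes does not affect the convergence exponent. Strong self-coupling can lower the $L^2$ exponent for Lipschitz graphons from $1$ to $1/4$, and no further. We have not determined the exact logarithmic factors, or whether Theorem 3.3 is optimal in Model II, and the constants $C_b$ are not explicit. Sparse random graphs are a natural next case.

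## A Supplemental Materials

We assume AS0–AS3 in A.1–A.4 and suppress $\mathbf H(t)$ from the notation. Put
$$V(X):=\Phi(W;X)-\gamma X,\qquad d_n(u):=\int_I|W(u,v)-W_n(u,v)|\,dv .$$

### A.1 Basic Estimates

**Lemma A.1.** *There is $\Lambda\ge1$ such that, for all $t$, $u$ and $X,Y\in\mathcal B$,*
$$|\Phi(W;X)(u)-\Phi(W;Y)(u)|\le\kappa|X(u)-Y(u)|+\Lambda\|X-Y\|_1, \tag{3}$$
*and, when $\|Y\|_\infty\le R$,*
$$|\Phi(W;Y)(u)-\Phi(W_n;Y)(u)|\le\Lambda\big(d_n(u)+\|d_n\|_1\big). \tag{4}$$

*Proof.* For $k\ge1$ we have $|T_W^kZ(u)|\le\|Z\|_1$. Telescoping then gives
$$|(T_W^k-T_{W_n}^k)Z(u)|\le\|Z\|_\infty\big(d_n(u)+k\|d_n\|_1\big).$$
Let $Z^{(\ell)}$ be the difference of the two $\ell$-th layers. In the setting of (3),
$$|Z^{(\ell)}(u)|\le\|H_{\ell0}\|\,|Z^{(\ell-1)}(u)|+C\|Z^{(\ell-1)}\|_1 .$$
In the setting of (4), $Z^{(0)}=0$ and the hidden layers are uniformly bounded, so the same inequality holds with the extra term $C(d_n(u)+\|d_n\|_1)$. In both cases, integrating in $u$ bounds $\|Z^{(\ell)}\|_1$ by induction. Substituting these bounds into the pointwise inequality proves the claims. ∎

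Consequently $V$ is Lipschitz for both $\|\cdot\|_1$ and $\|\cdot\|_\infty$, with constant $\Lambda_0:=F(\kappa+\gamma+\Lambda)$.

**Lemma A.2.** *There is $C_*\ge1$ such that $\delta:=C_*\delta_n$ satisfies*
$$\|G-G_n\|_\infty\le\delta,\qquad \|d_n\|_1\le\|d_n\|_2\le\delta,\qquad|\{d_n>\delta\}|\le\delta .$$
*In Model I, also $\|d_n\|_\infty\le\delta$.*

*Proof.* In Model I this follows from Hölder continuity. In Model II, $W_n=W$ on every cell that misses $\partial W^+$, and at most $Cn^{D+\epsilon}$ cells meet $\partial W^+$. Since $d_n\le1$, we get $\|d_n\|_2^2\le\|d_n\|_1\le C\delta_n^2$. Markov's inequality gives the third bound. Finally, $\|G-G_n\|_\infty\le C/n\le C\delta_n$. ∎

For a Lipschitz path $Y:[t_0,t_1]\to\mathcal B$, define the *residual*
$$\mathcal RY(u,t):=\partial_tY(u,t)-V(Y(t))(u).$$
For each $u$ it exists for almost every $t$. Note that $\mathcal RX^b=b$.

**Lemma A.3** (Comparison). *Let $Y,Z$ be Lipschitz paths with $\|Y(t)-Z(t)\|_\infty\le M$, and let $E\subset I$ be a Borel set. Suppose that for every $u\notin E$,*
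$$Y(u,t_0)\le Z(u,t_0),\qquad \mathcal RY(u,t)+\Lambda FM|E|\le\mathcal RZ(u,t)\quad\text{for a.e. }t .$$
*Then $Y(u,t)\le Z(u,t)$ for all $u\notin E$ and $t\in[t_0,t_1]$.*

*Proof.* Redefine $Y$ to equal $Z$ on $E$. By (3), we then have $\mathcal RY\le\mathcal RZ$ off $E$. Let $p(t)=\|(Y(t)-Z(t))_+\|_\infty$. Wherever $Y_f(u,t)\ge Z_f(u,t)$, AS2 gives
$$V_f(Y)(u)\le V_f(\max\{Y,Z\})(u)\le V_f(Z)(u)+\Lambda_0p(t).$$
Hence, for every $u$ and $f$, we have $\partial_t(Y_f-Z_f)_+\le\Lambda_0p$ for almost every $t$. It follows that $p(t)\le\Lambda_0\int_{t_0}^tp$, so $p=0$. ∎

In particular, $X^b(t)$ is nondecreasing in $b$.

### A.2 Proof of Theorem 3.1

For $\eta>0$ let $B_\eta=\{b:b\pm\eta\in B\}$, so that $|B\setminus B_\eta|\le2\eta$. For $b\in B_\eta$ put
$$\Delta_\eta(b,t):=\|X^{b+\eta}(t)-X^{b-\eta}(t)\|_1,\qquad\Omega_\eta(b):=\sup_{t\ge0}\Delta_\eta(b,t).$$
Both quantities are nondecreasing in $\eta$.

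**Lemma A.4.** *There is $C_0\ge1$ such that, if $\eta:=C_0\delta_n\le1$ and $b\in B_\eta$, then for all $t\ge0$,*
$$\|X^b(t)-X_n^b(t)\|_1\le\Delta_\eta(b,t)+\eta .$$

*Proof.* Take $\delta$ from Lemma A.2, set $E=\{d_n>\delta\}$, and choose $C_0$ so that
$$\eta=\big(2\Lambda+\Lambda_0+\Lambda F(2R+1)\big)\delta .$$
By (4), $|\mathcal RX_n^b-b|\le2\Lambda\delta$ off $E$. Moreover,
$$\mathcal R(X^{b+\eta}+\delta)\ge b+\eta-\Lambda_0\delta,\qquad\mathcal R(X^{b-\eta}-\delta)\le b-\eta+\Lambda_0\delta .$$
Lemma A.3 with $M=2R+1$ gives
$$X^{b-\eta}(t)-\delta\le X_n^b(t)\le X^{b+\eta}(t)+\delta\quad\text{off }E,\text{ for all }t\ge0 .$$
Since also $X^{b-\eta}\le X^b\le X^{b+\eta}$, the error is at most $\Delta_\eta+F\delta+2FR|E|\le\Delta_\eta+\eta$. ∎

**Lemma A.5.** *For all $t,T\ge0$ and $\eta>0$,*
$$\int_{B_\eta}\Delta_\eta(b,t)\,db\le4FR\eta,\qquad\int_{B_\eta}\sup_{t\le T}\Delta_\eta(b,t)\,db\le CT\eta .$$

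*Proof.* Let $m(b)=\sum_f\int_IX^b_f(u,t)\,du$, so that $|m|\le FR$. By monotonicity, $\Delta_\eta(b,t)=m(b+\eta)-m(b-\eta)$. Its integral is the difference of the integrals of $m$ over two intervals of length $2\eta$, which gives the first bound. By (1),
$$\sup_{t\le T}\Delta_\eta(b,t)\le\int_0^T\big(\Lambda_0\Delta_\eta(b,t)+2F\eta\big)\,dt .$$
Integrating in $b$ gives the second bound. ∎

*Proof of Theorem 3.1.* Combine Lemmas A.4 and A.5. On $B\setminus B_\eta$, or when $\eta>1$, bound the error by $2FR$. ∎

### A.3 Separation of Trajectories

In A.3 and A.4 we also assume AS4. By AS3, there is $A\ge1$ such that $\|\partial_tX^b(t)\|_\infty\le A$ for all $b$ and $t$.

Fix $b$ and $c=b+r$ in $B$, with $0<r\le1$. We call the pair $(b,c)$ *separated at time $\tau$* if
$$X^b(s)\le X^c(s')\qquad\text{for all }s,s'\ge\tau .$$
Define
$$\Gamma_p(t):=\|X^c(t)-X^b(t)\|_p,\qquad\Psi(t):=\Big(1+\frac{\Gamma_1(t)}r\Big)^{1/2}\Big(1+\frac{\Gamma_\infty(t)}r\Big)^{1/2}.$$
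We measure how long $X^c$ stays above a given state of $X^b$ by
$$\sigma(a):=\sup\{s\ge0:\ X^c(a+h)\ge X^b(a)\text{ for all }h\in[0,s]\}\in[0,\infty].$$
The flow is autonomous and preserves order, so $\sigma$ is nondecreasing. Together with continuity, this gives
$$X^b(z)\le X^c(t)\qquad\text{whenever }a\le z\le t\le a+\sigma(a). \tag{5}$$

The next lemma shows that $\sigma$ grows. The idea is to spend the extra bias $r$ on slowing down an upper envelope of $X^b$, with a separate clock at each node.

**Lemma A.6.** *Let $C_1=16F\Lambda$, and let $t'$ be a finite time with $a<t'\le a+\sigma(a)$. Then*
$$\sigma(t')\ge\sigma(a)+\frac{(t'-a)^2}{4C_1\Psi(t')^2}.$$
*If $t'-a\ge C_1\Psi(t')^2$, then $\sigma(t')=\infty$.*

*Proof.* **Step 1: the envelope.** For $s\in[a,t']$ put
$$S(s):=\max_{z\in[s,t']}X^b(z).$$
This path is nonincreasing and $A$-Lipschitz. By (5),
$$X^b(t')\le S(s)\le X^c(t'). \tag{6}$$

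We claim that $\mathcal RS\le b$. Fix $u$, $f$ and an interior point $s$ at which $S_f(u,\cdot)$ is differentiable. Let $z\in[s,t']$ attain the maximum defining $S_f(u,s)$. By AS2,
$$V_f(S(s))(u)+b\ge V_f(X^b(z))(u)+b=\partial_tX_f^b(u,z).$$
If $z>s$, then $\partial_tX^b_f(u,z)\ge0\ge\partial_sS_f(u,s)$. If $z=s$, the nonnegative function $S_f(u,\cdot)-X_f^b(u,\cdot)$ vanishes at $s$, so the two derivatives agree. This proves the claim.

**Step 2: good blocks.** Set
$$N=\lfloor4\Lambda\Gamma_1(t')/r\rfloor+1,\qquad P=4F\big(1+\Gamma_\infty(t')/r\big),\qquad w=(t'-a)/N .$$
Then $NP\le C_1\Psi(t')^2$. Split $[a,t']$ into $N$ blocks of length $w$. Call a block $[s_0,s_0+w]$ *good* if
$$\|S(s_0)-S(s_0+w)\|_1\le r/(2\Lambda).$$
By monotonicity and (6), these norms sum to at most $\Gamma_1(t')$. Hence at least $N/2$ blocks are good.

We will show that every good block satisfies
$$\sigma(s_0+w)\ge\sigma(s_0)+\frac{w^2}{2P},\qquad\text{and}\quad\sigma(s_0+w)=\infty\ \text{ if }w\ge P. \tag{7}$$
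Summing over the good blocks gives a gain of at least $(t'-a)^2/(4NP)$. Also, $t'-a\ge NP$ implies $w\ge P$. So (7) proves the lemma.

**Step 3: a clock at each node.** Fix a good block. We may assume $\sigma(s_0)<\infty$. Put $t_0=s_0+\sigma(s_0)$. Then $t_0\ge t'$, and (5) gives $S(s_0)\le X^c(t_0)$.

Let $Q(u,s)=-\sum_f\partial_sS_f(u,s)\ge0$. We take a jointly Borel version, defined by upper limits of difference quotients. By (6), the integral of $Q(u,\cdot)$ over the block is at most $F\Gamma_\infty(t')\le rP/4$. Therefore the set
$$\Sigma_u:=\{s\in[s_0,s_0+w]:\ Q(u,s)\le rP/(2w)\}$$
has measure at least $w/2$ for every $u$.

Let $0\le\xi\le w^2/(2P)$. If $w\ge P$, we allow any $\xi\ge0$. Put $g(u,s)=\xi\,\mathbf 1_{\Sigma_u}(s)/|\Sigma_u|$. In either case,
$$Q\,\frac g{1+g}\le\frac{rP}{2w}\min\Big\{1,\frac{2\xi}w\Big\}\le\frac r2 . \tag{8}$$
The clock
$$\theta_u(s):=t_0+\int_{s_0}^s\big(1+g(u,z)\big)\,dz$$
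is jointly Borel in $(u,s)$. For each $u$, it is an increasing bi-Lipschitz map from the block onto the same interval $[t_0,t_0+w+\xi]$. Define $Y$ on that interval by
$$Y(u,\theta_u(s)):=S(u,s).$$
Each $\theta_u^{-1}$ is $1$-Lipschitz, so $Y$ is a Lipschitz path in $\mathcal B$. It starts at $S(s_0)$ and ends at $S(s_0+w)$.

**Step 4: comparison.** Fix $u$ and let $t=\theta_u(s)$. The functions $Y(t)$ and $S(s)$ agree at $u$, and both lie between $S(s_0+w)$ and $S(s_0)$. Since the block is good, (3) gives
$$|V(Y(t))(u)-V(S(s))(u)|\le r/2 .$$
Combining this with (8) and Step 1, we obtain, for almost every $t$,
$$\partial_tY(u,t)=\frac{\partial_sS(u,s)}{1+g(u,s)}\le\partial_sS(u,s)+\frac r2\le V(Y(t))(u)+b+r .$$
Thus $\mathcal RY\le c$, and Lemma A.3 with $E=\emptyset$ yields
$$X^c\big(s_0+w+\sigma(s_0)+\xi\big)\ge S(s_0+w)\ge X^b(s_0+w).$$
This holds for every admissible $\xi$, and we already know that $\sigma(s_0+w)\ge\sigma(s_0)$. This proves (7). ∎

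**Lemma A.7** (Separation). *There is $C$, independent of $b$, $r$ and $\tau$, such that if $\tau\ge2$ and $(b,c)$ is not separated at time $\tau$, then*
$$\tau^3\le C\log(\tau/r)\Big(\int_0^\tau\Psi(t)\,dt\Big)^2 . \tag{9}$$
*In particular, every pair is separated at some finite time.*

*Proof.* We first prove (9) under the assumption $\sigma(\tau)<\infty$.

For $0\le h\le r/A$, the path $t\mapsto X^b(t/(1+h))$ starts at $G$ and has residual at most $b+hA\le c$. By comparison, $X^b(1)\le X^c(1+h)$. Hence $\sigma(1)\ge r/A$.

Starting from $a_0=1$ and $\sigma_0=r/A$, define
$$a_{k+1}=a_k+\sigma_k,\qquad\psi_k=\frac1{\sigma_k}\int_{a_k}^{a_{k+1}}\Psi,\qquad x_k=\frac{\sigma_k}{64C_1\psi_k^2},\qquad\sigma_{k+1}=\sigma_k(1+x_k).$$
The second half of $[a_k,a_{k+1}]$ contains a time $t'$ with $\Psi(t')\le2\psi_k$. Applying Lemma A.6 to $a_k$ and $t'$ shows, by induction, that $\sigma(a_k)\ge\sigma_k$ for all $k$. It also shows that $\sigma(a_{k+1})=\infty$ if $x_k\ge1$.

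Let $j$ be the largest index with $a_j\le\tau$. Since $a_1\le2$, we have $j\ge1$. Since $\sigma(\tau)<\infty$, we have $x_k<1$ for all $k<j$. It follows that
$$\sigma_j\le2\sigma_{j-1}\le2(a_j-1)\le2\tau,\qquad\tau-1<a_j-1+\sigma_j\le3(a_j-1).$$
In particular, $\sum_{k<j}\sigma_k=a_j-1\ge\tau/6$. Using $x\le2\log(1+x)$ on $[0,1]$, we get
$$\sum_{k<j}x_k\le2\log(\sigma_j/\sigma_0)\le2\log(2A\tau/r).$$
On the other hand, Jensen's inequality for $x\mapsto x^{-2}$ gives
$$64C_1\sum_{k<j}x_k=\sum_{k<j}\frac{\sigma_k}{\psi_k^2}\ge\frac{\big(\sum_{k<j}\sigma_k\big)^3}{\big(\sum_{k<j}\sigma_k\psi_k\big)^2}\ge\frac{(\tau/6)^3}{\big(\int_0^\tau\Psi\big)^2}.$$
Since $\tau/r\ge2$, these two estimates imply (9).

So if (9) fails, then $\sigma(\tau)=\infty$, which means that $X^b(s)\le X^c(s')$ for all $s'\ge s\ge\tau$. The reflected field $Y\mapsto-V(-Y)$ has the same cooperativity and Lipschitz properties as $V$. Apply the same argument to its solutions $-X^c\le-X^b$, which have biases $-c<-b$ and the same function $\Psi$. This gives $X^b(s)\le X^c(s')$ for all $s\ge s'\ge\tau$. Hence the pair is separated at time $\tau$.

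Finally, $\Psi$ is bounded for fixed $r$, so (9) fails for large $\tau$. ∎

### A.4 Convergence Rates

When $\kappa<\gamma$, we will use the following consequence of variation of constants and Grönwall's inequality. If an $\mathbb R^F$-valued function satisfies $|z'+\gamma z|\le\kappa|z|+\phi(t)$, then for $t\ge s$,
$$|z(t)|\le e^{-(\gamma-\kappa)(t-s)}|z(s)|+\int_s^te^{-(\gamma-\kappa)(t-s')}\phi(s')\,ds' . \tag{10}$$

Let $U(r,\tau)$ be the set of $b$ such that $b,b+r\in B$ and the pair $(b,b+r)$ is not separated at time $\tau$.

**Lemma A.8.** *For $0<r\le1$ and $\tau\ge2$,*
$$|U(r,\tau)|\le C\,\frac{\log(\tau/r)}{r\tau}. \tag{11}$$
*If $\kappa<\gamma$, then also*
$$|U(r,\tau)|\le C\Big(\frac{\log(\tau/r)}{\tau}\Big)^{1/2}. \tag{12}$$

*Proof.* For the pair $(b,b+r)$, let $J(b)=\int_0^\tau(1+\Gamma_1(t)/r)\,dt$. Lemma A.5 with $\eta=r/2$ gives $\int J(b)\,db\le C\tau$.

Since $1+\Gamma_\infty/r\le3R/r$, the Cauchy–Schwarz inequality gives $(\int_0^\tau\Psi)^2\le3R\tau J/r$. By (9), we have $J\ge r\tau^2/(C\log(\tau/r))$ on $U(r,\tau)$. Markov's inequality proves (11).

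If $\kappa<\gamma$, then (3) and (10) give
$$\Gamma_\infty(t)\le\int_0^te^{-(\gamma-\kappa)(t-s)}\big(r+\Lambda\Gamma_1(s)\big)\,ds .$$
Since $\Psi\le1+(\Gamma_1+\Gamma_\infty)/(2r)$, it follows that $\int_0^\tau\Psi\le CJ$. By (9), we have $J\ge\tau^{3/2}/(C\log^{1/2}(\tau/r))$ on $U(r,\tau)$. Markov's inequality proves (12). ∎

**Lemma A.9.** *For almost every $b\in B$, we have $\Omega_\eta(b)=\mathcal O(\eta^{1/2}\log^3(1/\eta))$ as $\eta\to0$. If $\kappa<\gamma$, then for almost every $b\in B$, we have $\Omega_\eta(b)=\mathcal O(\eta\log^6(1/\eta))$.*

*Proof.* Let $\eta\le r\le1$, $\tau\ge2$ and $b\in B_{2r}$. Suppose that neither $b-2r$ nor $b+r$ lies in $U(r,\tau)$. Then for all $t\ge\tau$,
$$X^{b-2r}(\tau)\le X^{b-r}(t)\le X^{b-\eta}(t)\le X^{b+\eta}(t)\le X^{b+r}(t)\le X^{b+2r}(\tau).$$
Therefore $\Omega_\eta(b)\le\sup_{t\le\tau}\Delta_\eta(b,t)+\Delta_{2r}(b,\tau)$. By Lemma A.5 and Markov's inequality, for every $\lambda>0$,
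$$|\{b\in B_\eta:\Omega_\eta(b)>\lambda\}|\le4r+2|U(r,\tau)|+C\,\frac{\tau\eta+r}\lambda . \tag{13}$$

Take $\eta=2^{-j}$ with $j$ large. For the first claim, use (11) with
$$r=\eta^{1/2}j^{3/2},\qquad\tau=\eta^{-1/2}j^{3/2},\qquad\lambda=\eta^{1/2}j^3 .$$
For the second claim, use (12) with
$$r=\eta,\qquad\tau=j^4,\qquad\lambda=\eta j^6 .$$
In both cases the right side of (13) is $\mathcal O(j^{-3/2})$. The Borel–Cantelli lemma proves the claims along $\eta=2^{-j}$. Monotonicity in $\eta$ extends them to all small $\eta$. ∎

**Lemma A.10.** *If $\kappa<\gamma$ and $\rho\in C^1$, then for almost every $b\in B$, we have $\Omega_\eta(b)=\mathcal O(\eta)$ as $\eta\to0$.*

*Proof.* **Step 1: convergence in time.** Let $m_-(b)$ and $m_+(b)$ be the integrals, summed over channels, of the pointwise lower and upper limits of $X^b(t)$ as $t\to\infty$. By Lemma A.7 and monotonicity, $m_+(b)\le m_-(c)$ whenever $b<c$. The open intervals $(m_-(b),m_+(b))$ are therefore pairwise disjoint. Hence $B_0:=\{b:m_-(b)=m_+(b)\}$ contains all but countably many points of $B$.

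For $b\in B_0$, the path $X^b(t)$ converges almost everywhere, and hence in $L^1$. Apply (3) and (10) to $X^b(u,\cdot+h)-X^b(u,\cdot)$. For $h\ge0$ and $t\ge s$, this gives
$$\|X^b(t+h)-X^b(t)\|_\infty\le2Re^{-(\gamma-\kappa)(t-s)}+\frac\Lambda{\gamma-\kappa}\sup_{s',s''\ge s}\|X^b(s')-X^b(s'')\|_1 .$$
So $X^b(t)$ converges in $\mathcal B$. Its limit $\bar X^b$ satisfies $V(\bar X^b)=-b$.

**Step 2: a positive direction of decay.** The monotone function $m_+$ is differentiable almost everywhere. Fix $b\in B_0$ in the interior of $B$ at which it is differentiable. As $c\downarrow b$ within $B_0$,
$$\|\bar X^c-\bar X^b\|_1=m_+(c)-m_+(b)=\mathcal O(c-b).$$
The equilibrium equations and (3) give
$$(\gamma-\kappa)\|\bar X^c-\bar X^b\|_\infty\le c-b+\Lambda\|\bar X^c-\bar X^b\|_1 .$$
Thus the nonnegative functions $z_c=(\bar X^c-\bar X^b)/(c-b)$ stay bounded in $\mathcal B$.

Since $\rho'$ is uniformly continuous on bounded sets, $V$ is continuously Fréchet differentiable on $\mathcal B$. From $V(\bar X^c)-V(\bar X^b)=-(c-b)$ we obtain $DV(\bar X^b)z_c\to-1$ uniformly. Take $c$ close to $b$ and a small constant $\zeta>0$. Then $z:=z_c+\zeta$ satisfies $z\ge\zeta$ and $DV(\bar X^b)z\le-3/4$. By continuity, there is $\varepsilon>0$ such that
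$$DV(Y)z\le-1/2\qquad\text{whenever }\|Y-\bar X^b\|_\infty\le2\varepsilon .$$

**Step 3: barriers.** Choose $t_0$ so that $\|X^b(t)-\bar X^b\|_\infty\le\varepsilon$ for $t\ge t_0$. For such $t$ and for $0\le s\le\varepsilon/\|z\|_\infty$, integrating $DV$ along a segment gives
$$\mathcal R(X^b+sz)\ge b+s/2,\qquad\mathcal R(X^b-sz)\le b-s/2 .$$
On $[0,t_0]$, Grönwall's inequality gives $\|X^{b\pm\eta}(t)-X^b(t)\|_\infty\le\eta\,t_0e^{\Lambda_0t_0}$. For small $\eta$, take $s=\eta\max\{2,\,t_0e^{\Lambda_0t_0}/\zeta\}$. Lemma A.3 then yields
$$X^b(t)-sz\le X^{b-\eta}(t)\le X^{b+\eta}(t)\le X^b(t)+sz\qquad\text{for all }t\ge t_0 .$$
Together with the bound on $[0,t_0]$, this proves the lemma. ∎

In the next two proofs, $b$ is an interior point of $B$ outside the null sets of the applicable lemmas, and $\eta=C_0\delta_n\ge1/n$. For all large $n$, Lemma A.4 gives
$$\sup_{t\ge0}\|X^b(t)-X^b_n(t)\|_1\le\Omega_\eta(b)+\eta . \tag{14}$$
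By AS3, the finitely many remaining values of $n$ can be absorbed into $C_b$.

*Proof of Theorem 3.2.* Let $Z=X^b-X_n^b$. By (3), (4), (10), (14) and Lemma A.2,
$$|Z(u,t)|\le\delta+\frac\Lambda{\gamma-\kappa}\big(\Omega_\eta(b)+\eta+d_n(u)+\delta\big)\qquad\text{for all }u,t .$$
Take the $L^2$ norm in $u$, or the supremum in Model I, and bound the term $d_n$ by Lemma A.2. If $\rho\in C^1$, Lemma A.10 gives $\Omega_\eta(b)\le C_b\delta_n$. Otherwise, Lemma A.9 gives $\Omega_\eta(b)\le C_b\delta_n\log^6n$. ∎

*Proof of Theorem 3.3.* The $L^1$ bound follows from (14) and Lemma A.9. The $L^2$ bound follows from $\|X^b-X^b_n\|_2^2\le2R\,\|X^b-X_n^b\|_1$. ∎

### A.5 Proofs of the Sharpness Results

*Proof of Theorem 4.1.* **The graphon.** Let $\mu$ be the probability measure on $[0,1]$ obtained as follows. Start with one half of Lebesgue measure. For every $k\ge1$ and $1\le j\le2^k$, add an atom of mass $3\pi^{-2}k^{-2}2^{-k}$ at $j2^{-k}$.

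Let $q$ be the quantile function of $\mu$. It is nondecreasing and $2$-Lipschitz, with $q(0)=0$ and $q(1)=1$. It equals $j2^{-k}$ on an interval of length at least $3\pi^{-2}k^{-2}2^{-k}$. Put
$$W(u,v)=\frac{q(u)+q(v)}2,\qquad\bar q=\int_Iq .$$

Let $q_n=q(u_i)$ on $I_i$, so that $q_n\le q$, and let $\omega_i$ be the increment of $q$ over $I_i$. The Lipschitz bound gives $\int_{I_i}(q-q_n)\ge\omega_i^2/4$. Since $\sum_i\omega_i=1$, we get $\int_I(q-q_n)\ge1/(4n)$. Therefore
$$T_{W_n}1\le T_W1-\frac1{8n}\quad\text{everywhere.} \tag{15}$$

**The network.** Let $\rho(x)=\int_0^x\max\{0,\min\{s,1,9-s\}\}\,ds$. This function is bounded, nondecreasing, $1$-Lipschitz and $C^1$. It vanishes for $x\le0$ and equals $x-\frac12$ on $[1,8]$. Take $\gamma=1$, $G=0$ and
$$\Phi(W;X)=\rho\Big(\tfrac12+\rho(X+1)+\rho(X-1)+T_W\rho(\tfrac32)\Big).$$
Write $y=-1-\bar q-2b$, and let $B$ be the interval of biases for which $0\le y\le1/2$. Then AS0–AS4 hold.

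Since $\rho(3/2)=1$, each node obeys its own scalar autonomous equation. While the state $x$ of node $u$ lies in $[0,3]$, this equation is
$$x'=\rho(x-1)+\beta(u),\qquad\beta(u)=T_W1(u)+\tfrac12+b=\frac{q(u)-y}2 .$$
The GNDE obeys the same equation with a coefficient $\beta_n(u)$, and (15) gives $\beta_n(u)\le\beta(u)-1/(8n)$.

If $\beta\le0$, the state never becomes positive. If $\beta>0$, it reaches $2$ at time
$$t(\beta)=\frac1\beta+\int_1^2\frac{dx}{\rho(x-1)+\beta}.$$
It then reaches $3$ within two more time units, since $\rho(x-1)\ge1/2$ on $[2,3]$.

**The error.** Fix $b\in B$ and $n\ge2$. Let $k$ be the least integer with $2^{-k}\le(8n)^{-1/2}$, and choose $j$ with $j2^{-k}\in(y,y+2^{-k}]$. On the set $E=\{q=j2^{-k}\}$, the coefficient $\beta$ is constant and satisfies $0<\beta\le(32n)^{-1/2}$. For $u\in E$, either $\beta_n(u)\le0$ or
$$t(\beta_n(u))-t(\beta)\ge\frac{\beta-\beta_n(u)}{\beta^2}\ge4 .$$
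So at the common time when $X^b=3$ on $E$, we have $X_n^b\le2$ on $E$. At that time the $L^p$ error is at least $|E|^{1/p}$. Finally, $|E|\ge3\pi^{-2}k^{-2}2^{-k}$, which is at least a constant times $n^{-1/2}\log^{-2}n$. ∎

*Proof of Proposition 4.2.* (a) Take $F=1$, $W=1$, $G(u)=u-\frac12$, $\Phi(W;X)=\tanh(2T_WX)$, $\gamma=1$ and $b=0$. In both systems, the spatial mean obeys $y'=-y+\tanh(2y)$. For the graphon it starts at $0$ and stays there. For the graph it starts at $-1/(2n)$. The ratio $(\tanh(2x)-x)/x$ has a positive lower bound on $(0,1/2]$, so the graph mean reaches $-1/2$ in time $\mathcal O(\log n)$.

(b) Let $\rho$ be bounded, nondecreasing, $1$-Lipschitz and $C^1$, with $\rho(x)=x$ on $[-1,1]$. Take $F=2$, $\gamma=1$, $W(u,v)=uv$, $G(u)=(0.3u,0)$ and
$$\Phi(W;X)=\rho\big(3(\mathrm{Id}+\mathsf J)T_WX\big),\qquad \mathsf J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$
Let $y(t)=\int_IvX^b(v,t)\,dv$. While the Euclidean length of $y$ is at most $0.2$, the activation acts as the identity, and
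$$y'=\mathsf Jy+\tfrac b2(1,1),\qquad y(0)=(0.1,0).$$
For $|b|\le0.01$, the solution runs around a circle whose center is within $0.01$ of the origin and whose radius lies in $[0.09,0.11]$. So it stays in the linear range forever.

For the graph, put $y_n=\frac1n\sum_iu_iX_n^b(u_i,\cdot)$, $\lambda_n=\frac3n\sum_iu_i^2<1$ and $\bar u_n=\frac1n\sum_iu_i\le\frac12$. In the same linear range,
$$y_n'=\big((\lambda_n-1)\mathrm{Id}+\lambda_n\mathsf J\big)y_n+b\,\bar u_n(1,1),\qquad y_n(0)=(0.1\lambda_n,0).$$
The matrix is normal, and its eigenvalues have negative real part and modulus at least $1/\sqrt2$. The equilibrium therefore has length at most $|b|$, and the distance from $y_n$ to it decreases to zero. Thus $y_n$ stays in the linear range and converges, and $X_n^b(t)$ converges as well.

It follows that $\int_IvX_n^b(v,t)\,dv$ tends to a point, while $y(t)$ keeps running around a circle of radius at least $0.09$. The Euclidean distance between the two is at most $\|X^b(t)-X_n^b(t)\|_2$, which proves the claim. ∎
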